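# The Exact Sample Complexity of $f$-Domain-Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrepancy bounds for unsupervised domain adaptation guarantee a small target risk to a learner that knows both distributions. We determine how much data is needed to come within $\Delta$ of such a guarantee. For the $f$-divergence bounds of Acuna et al. (2021) under the 0–1 loss, with $N$ hypotheses, any number of categories and $\Delta$ in an explicit range, we prove a sharp threshold in the source and target sample sizes as $N\to\infty$. Above it, a new adversarial algorithm succeeds with high probability. Below it, every learner fails with high probability. In particular, when the classical population bound equals $r$ and the ideal joint risk is at most $\lambda$, the best complexity term for $m$ source and $n$ target points is asymptotically
$$\sqrt{2\log N\,\big(\lambda(1-\lambda)/m+r(1-r)/n\big)},$$
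including the constant. At small risks, a learner that returns a member of the class, as $f$-DAL does, needs more than twice the optimal number of target points. For VC classes we determine the target sample complexity up to absolute constants. It contains a logarithm that improper learning cannot remove.

## 1. Introduction

In unsupervised domain adaptation, labels are available in a source domain and predictions are judged in a target domain, of which the learner sees only inputs. Some relation between the domains must be assumed, and the usual assumption is that a discrepancy between them is small.

Ben-David et al. (2010) and Mansour et al. (2009) defined discrepancies through a supremum over pairs of hypotheses. Zhang et al. (2019) fixed one member of the pair to be the classifier under training. Acuna et al. (2021) extended this to $f$-divergences and derived $f$-DAL, a revision of the adversarial method of Ganin et al. (2016). Fixing one hypothesis gives the target sample a statistical role. The bound now prefers some source-accurate classifiers to others, and only target data can reveal which.

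The finite-sample versions of these bounds rest on uniform convergence. The strongest ones use localization (Zhang et al., 2020; Wang & Mao, 2024). They leave constants unspecified and come without matching lower bounds. It has thus remained unclear how far the complexity terms can be reduced, and whether minimizing the empirical bound is the best use of the data.

**Contributions.** We answer both questions for finite classes. Our main result is the exact trade-off between the two sample sizes (Theorem 2). For example, with two categories and unlimited source data, the number of target points needed to come within $\Delta$ of a population bound $r$ is
$$n=\frac{(1+o(1))\log N}{r\log\frac{r}{r-\Delta}+(1-r-2\Delta)\log\frac{1-r-2\Delta}{1-r-\Delta}}.$$
The theorem covers the discrepancies of Acuna et al. and, when the reference classifier has zero source risk, the rescaled discrepancy of Wang & Mao. An explicit algorithm attains the threshold. At small risks, proper learners miss it by a factor that exceeds two and can be arbitrarily large (Theorem 4). For VC dimension $d$, the target sample complexity is $\Theta(rd\log(1/r)/\Delta^2)$ (Theorem 3).

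## 2. Preliminaries

The labels are $\mathcal Y=\{0,\dots,k-1\}$ with $k\ge2$. A *task* consists of a class $\mathcal H$ of maps $\mathcal X\to\mathcal Y$, distributions $P_s,P_t$ on $\mathcal X$, and labeling functions $f_s,f_t$. We write $R_S(h,h')=P_s(h\ne h')$ and $R_S(h)=R_S(h,f_s)$, and define $R_T$ likewise. The ideal joint risk is $\lambda^*=\min_{h\in\mathcal H}[R_S(h)+R_T(h)]$.

A *learner* knows $\mathcal H$ and the parameters of the family of tasks under study. It receives $m$ labeled source points and $n$ unlabeled target points, all independent, and may randomize. It returns a stochastic classifier $\psi$, which predicts $y$ at $x$ with probability $\psi_y(x)$. Risks average over this prediction. The learner is *proper* if it always returns a member of $\mathcal H$.

Logarithms are natural, and $\mathrm{kl}(p\|q)$ is the Kullback–Leibler divergence between Bernoulli laws. Infinite classes are assumed to satisfy the usual measurability conditions.

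**Comparing domains with $f$-divergences.** Let $\phi$ be convex and lower semicontinuous with $\phi(1)=0$, and let $\phi^*$ be its conjugate. Under the 0–1 loss, the discrepancy of Acuna et al. is
$$\mathrm D^\phi_{h,\mathcal H}=\sup_{h'\in\mathcal H}\Big|R_S(h,h')-\mathbb E_{P_t}\,\phi^*\big(\mathbf 1[h\ne h']\big)\Big|.$$
We write $\mathrm D^{\rm TV}_{h,\mathcal H}$ when $\phi^*(t)=t$ on $[0,1]$.

Wang & Mao (2024) drop the absolute value and optimize over affine transformations of the loss. Under the 0–1 loss, their discrepancy is $\sup_{h'}d_\phi\big(R_T(h,h')\,\|\,R_S(h,h')\big)$. Here $d_\phi$ is the $f$-divergence between Bernoulli laws, extended to the boundary by lower semicontinuity.

## 3. Discrepancies and Optimal Generalization Bounds

We start from the following population guarantee.

**Theorem 1 (Acuna et al., 2021, Theorem 2).** *If $[0,1]\subset\operatorname{dom}\phi^*$, then every $h\in\mathcal H$ satisfies*
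$$R_T(h)\le R_S(h)+\mathrm D^\phi_{h,\mathcal H}+\lambda^*.\tag{3.1}$$

Call a task a *$(B,\lambda)$-task* if $\lambda^*\le\lambda$ and some $z\in\mathcal H$ has $R_S(z)+\mathrm D^{\rm TV}_{z,\mathcal H}\le B$. A learner that knows $P_s$, $f_s$ and $P_t$ achieves risk $B+\lambda$ on such tasks. We ask how close it can come from samples, for this and other choices of $\phi$. All proofs are in the supplementary material.

### 3.1 Measuring discrepancy with envelopes

The choice of divergence will enter through a single concave function.

**Definition 1 (envelope).** Let $\Psi:[0,1]\to[0,\infty)$ be continuous, concave and nondecreasing. A task *has envelope $\Psi$* if some *anchor* $z\in\mathcal H$ satisfies
$$R_T(z,h)\le\Psi(R_S(h))\qquad\text{for all }h\in\mathcal H.\tag{3.2}$$
The task is *extremal* if $z$ can be chosen with $R_S(z)=0$ and with equality in (3.2) whenever $R_S(h)>0$. A *$\Psi$-family* is a family of tasks with envelope $\Psi$ that contains all the extremal ones.

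**Lemma 1 (discrepancies as envelopes).**

*(i) Let $\phi^*(0)<\phi^*(1)<\infty$ and $B>\phi^*(0)$. The tasks in which some $z\in\mathcal H$ has $R_S(z)+\mathrm D^\phi_{z,\mathcal H}\le B$ form a $\Psi$-family with*
$$\Psi(t)=\frac{B-\phi^*(0)+t}{\phi^*(1)-\phi^*(0)}.$$

*(ii) Let $D>0$. The tasks in which some $z\in\mathcal H$ has $R_S(z)=0$ and Wang–Mao discrepancy at most $D$ form a $\Psi$-family with $\Psi(t)=\max\{t'\in[0,1]:d_\phi(t'\|t)\le D\}$.*

In (i), total variation gives $\Psi(t)=B+t$, and Pearson $\chi^2$ gives $\Psi(t)=\frac45(B+t)$.

Our results require $\Psi(0)>0$. In (ii) this holds when $\lim_{x\to\infty}\phi(x)/x<\infty$. That includes Jensen–Shannon and total variation. It also includes KL and Pearson $\chi^2$ taken in the order $P_s\|P_t$ used by Acuna et al.

### 3.2 Domain adaptation: the exact threshold

Fix $s\in[0,1)$ and put $r=\Psi(s)$. If $h^*\in\mathcal H$ has $R_S(h^*)\le s$, then the anchor satisfies $R_T(z)\le R_T(h^*)+r$. The next quantity measures the cost of coming within $\Delta$ of this guarantee.

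**Definition 2 (rate function).** Let $\beta=1-\frac{k}{k-1}\Delta$. Call $\Delta$ *admissible* if $0<\Delta<\Psi(0)$ and $2r<\beta$. For $u\in[0,\beta]$ and $\mu,\nu>0$, define
$$K_\Delta(u)=r\log\frac ru+(\beta-r)\log\frac{\beta-r}{\beta-u},$$
$$J_{\mu,\nu}(\Delta)=\min\Big\{\mu\,\mathrm{kl}(s\|\sigma)+\nu K_\Delta(u)\ :\ \sigma\in[0,1],\ u\in[0,\beta],\ u+\Delta\le\Psi(\sigma)\Big\}.\tag{3.3}$$

**Theorem 2 (sharp threshold).** *Fix $k$, a $\Psi$-family, $s$, an admissible $\Delta$, and $\mu,\nu>0$. Let $m=\lfloor\mu\log N\rfloor$ and $n=\lfloor\nu\log N\rfloor$, and let $N\to\infty$.*

*(a) If $J_{\mu,\nu}(\Delta)>1$, there is a learner with the following property. For every task of the family with $|\mathcal H|\le N$ and every $h^*\in\mathcal H$ with $R_S(h^*)\le s$, with probability $1-N^{-\Omega(1)}$,*
$$R_T(\psi)\le R_T(h^*)+r+\Delta.$$

*(b) If $J_{\mu,\nu}(\Delta)<1$, there is a class with $|\mathcal H|\le N$ with the following property. For every learner, some task of the family has an $h^*\in\mathcal H$ with $R_S(h^*)=s$ and $R_T(h^*)=0$, and yet, with probability $1-N^{-\Omega(1)}$,*
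$$R_T(\psi)>r+\Delta.$$

*(c) If $\Psi(t)=B+t$ and $\lambda^*\le s$, the conclusion of (a) improves to $R_T(\psi)\le r+\Delta$.*

With $s=\lambda$, parts (b) and (c) give the exact price of approaching the bound (3.1) on $(B,\lambda)$-tasks.

The minimization (3.3) describes the cheapest way to hide $h^*$ among decoys. A decoy with source risk $\sigma$ may lie at target distance $\Psi(\sigma)$ from the anchor. It spends $\Delta$ of this distance on a region where the class is evenly split among the labels. It spends the remainder $u$ imitating the deviation $r$ of $h^*$. The two terms of (3.3) measure the evidence that distinguishes $h^*$ from a decoy in each sample. They are Kullback–Leibler divergences, whichever $\phi$ defines the discrepancy.

Two regimes have closed forms.

**Corollary 1 (optimal complexity term).** *Let $B,\lambda>0$ and $r=B+\lambda<1/2$. If $\min(\mu,\nu)$ is large enough, the minimax expected target risk over $(B,\lambda)$-tasks with $|\mathcal H|\le N$ converges to $r+\Delta^*$ as $N\to\infty$, where $J_{\mu,\nu}(\Delta^*)=1$. As $\min(\mu,\nu)\to\infty$,*
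$$\Delta^*=(1+o(1))\sqrt{\frac{2\lambda(1-\lambda)}{\mu}+\frac{2r(1-r)}{\nu}}.$$

This is the limit to which the Rademacher terms of Acuna et al. (2021, Theorem 3) and their localized successors can be improved as guarantees on $(B,\lambda)$-tasks, by any analysis of any algorithm.

**Corollary 2 (unlimited source data).** *Let $I=K_\Delta(r-\Delta)$. If $\nu I>1$, parts (a) and (c) of Theorem 2 hold for all large $\mu$. If $\nu I<1$, part (b) holds even for learners that are given $P_s$ and $f_s$.*

For $s=0$ and $\Delta=\rho r$ with $\rho\in(0,1)$ fixed, a Taylor expansion as $r\to0$ gives
$$I=(1+O(r))\,r\,I_0(\rho),\qquad I_0(\rho)=\log\frac1{1-\rho}-\rho.\tag{3.4}$$

When $k=2$ and $s=0$, Corollary 2 covers the whole nontrivial range of $\Delta>0$. Indeed, any hypothesis with zero source risk is within $2r$ of $h^*$, and a fair coin has risk $1/2$.

### 3.3 Classes of bounded VC dimension

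**Theorem 3 (VC classes).** *Let $k=2$, $d\ge2$, $r=B+\lambda\le1/4$ and $0<\Delta\le B/8$.*

*(a) There is an absolute constant $C$ such that, if $m,n\ge Cr\big(d\log\frac1r+\log\frac1\delta\big)/\Delta^2$, some learner achieves $R_T\le r+\Delta$ with probability $1-\delta$ on every $(B,\lambda)$-task of VC dimension at most $d$.*

*(b) There is a class of VC dimension at most $d$ with the following property. If $n\le rd\log(1/r)/(516\Delta^2)$, then for every learner, even one given $P_s$ and $f_s$, there is a $(B,\lambda)$-task on which $R_T(\psi)\le r+\Delta$ has probability at most $3r^{d/12}/\Delta^2$.*

Part (a) is a standard application of relative deviation bounds, included to show that (b) is tight for large $d$. In supervised learning with best risk $r$, improper learners remove the factor $\log(1/r)$ from the leading term (Hanneke et al., 2024). Part (b) shows that they cannot do so here.

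## 4. Training Algorithm

We now describe the learner behind Theorem 2 and compare it with $f$-DAL.

### 4.1 Adversarial training with a shortlist

As in $f$-DAL, an auxiliary player seeks hypotheses that do well on the source and contradict the current classifier on the target. We let this player hold a distribution $\pi$ over $\mathcal H$, and we reward it only for predictions that fall clearly behind in the vote.

**Notation.** Let $(\sigma,u)$ attain (3.3), and put $p=r/\beta$ and $q=u/\beta$. Lemma 3 in Appendix A shows that $0<q<p<1/2$ and $s\le\sigma<1$. Define
$$\eta=\log\frac{p(1-q)}{q(1-p)},\qquad \zeta=\log\frac{\sigma(1-s)}{s(1-\sigma)},\qquad a=\frac{p-q}{q(1-q)},$$
$$c=\log\frac{1-q}{1-p}-aq,\qquad \bar c=\frac{k}{k-1}c,\qquad \Gamma=a+\bar c,\qquad b=\Gamma-\eta,$$
with $\zeta=\infty$ if $s=0$. All these numbers are nonnegative.

**The classifier.** Given $\pi$ and $x$, let $v_y=\pi\{h:h(x)=y\}$. The *shortlist* is
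$$Y=\{y:\ v_y\ge \max\nolimits_{y'}v_{y'}-b/a\}.$$
Put $j=|Y|$ and $\omega=\sum_{y\notin Y}v_y$. The classifier associated with $\pi$ is
$$\psi^\pi_y(x)=\frac1\Gamma\Big(av_y+\frac{\bar c+a\omega}{j}\Big)\mathbf 1[y\in Y].\tag{4.1}$$
Its entries are nonnegative and sum to one.

**Training.** Start from the uniform distribution $\pi_1$. In each round $i=1,\dots,T$, perform one of the following two steps, and renormalize to obtain $\pi_{i+1}$.

- With probability $\mu/(\mu+\nu)$, take a fresh source example. Multiply by $e^{-\zeta}$ the weight of each hypothesis that misclassifies it.
- Otherwise, take a fresh target point $x$. Multiply by $e^{\eta/j}$ the weight of each hypothesis with $h(x)\notin Y$.

Return $\bar\psi=\frac1T\sum_{i=1}^T\psi^{\pi_i}$.

The analysis rests on the following pointwise inequality.

**Lemma 2 (one target step).** *For every vote vector $v$ and all labels $y,y'$,*
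$$\frac\eta j\mathbf 1[y\notin Y]-\log\big(1-\omega+\omega e^{\eta/j}\big)\ \ge\ \Gamma(1-\psi^\pi_y)-c-a(1-v_{y'})-b\,\mathbf 1[y\ne y'].$$

We apply it with $y=h^*(x)$ and $y'=z(x)$. The left side is then the change in $\log\pi(h^*)$, and the envelope controls the means of the last two terms. So whenever the classifier is too far from $h^*$, the weight of $h^*$ grows, although no target label is seen. The total growth of $\log\pi(h^*)$ is at most $\log N$.

**Proposition 1.** *Suppose the task has envelope $\Psi$, $|\mathcal H|\le N$, and $h^*\in\mathcal H$ has $R_S(h^*)\le s$. With probability at least $1-\delta$,*
$$\nu\Gamma\big(R_T(\bar\psi,h^*)-r-\Delta\big)\le(\mu+\nu)\Big(\frac{\log N}{T}+C\sqrt{\frac{\log(1/\delta)}{T}}\Big)-J_{\mu,\nu}(\Delta),$$
*where $C$ depends only on $k,\Psi,s,\Delta,\mu,\nu$. If $\Psi(t)=B+t$, then $r$ on the left may be replaced by $B+R_S(h^*)$.*

### 4.2 Revisiting $f$-DAL

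For every divergence and surrogate loss, $f$-DAL returns a member of $\mathcal H$. This alone keeps it from the threshold. Define
$$I_1(\rho)=\tfrac12\big(\rho+(1-\rho)\log(1-\rho)\big).$$

**Theorem 4 (proper learners).** *Fix $\rho\in(0,1)$ and $0<\gamma<1/I_1(\rho)$. Consider any $\Psi$-family with $r=\Psi(0)>0$ sufficiently small, and let $n=\lfloor\gamma r^{-1}\log N\rfloor$. There is a class with $|\mathcal H|\le N$ with the following property. For every proper learner, even one given $P_s$ and $f_s$, some task of the family has $\lambda^*=0$, and yet the learner's target risk exceeds $(1+\rho)r$ with probability $1-o(1)$ as $N\to\infty$.*

To compare this with (3.4), note that
$$I_0(\rho)=\sum_{l\ge2}\frac{\rho^l}{l}\ >\ \sum_{l\ge2}\frac{\rho^l}{l(l-1)}=2I_1(\rho).$$
At small risks, proper learners therefore need more than twice the optimal target sample. The ratio $I_0/I_1$ is unbounded as $\rho\to1$.

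## 5. Numerical Illustration

The table evaluates these formulas for $\lambda^*=0$, unlimited source data, $N\to\infty$ and then $r\to0$. Entries are numbers of target points, in units of $(\log N)/r$.

| Desired target risk | $1.1r$ | $1.5r$ | $1.9r$ | $1.99r$ |
|---|---|---|---|---|
| Optimal learner (exact, $1/I_0$) | 186.5 | 5.18 | 0.71 | 0.28 |
| Proper learners (lower bound, $1/I_1$) | 386.4 | 13.04 | 2.99 | 2.12 |

Acuna et al. report their best results with Pearson $\chi^2$. If their Pearson bound equals $B$, then $r=\frac45B$, and risk $B$ corresponds to $\rho=1/4$. In the same limit, meeting that bound with no excess takes about $33.2\,(\log N)/B$ target points.

## 6. Related Work

**Theory.** The closest upper bounds are those of Acuna et al. (2021), Zhang et al. (2020) and Wang & Mao (2024). The last two already have complexity terms that shrink with the risk. Wang & Mao also point out an error in the comparison between $\mathrm D^\phi_{h,\mathcal H}$ and the unrestricted $f$-divergence in Lemma 1 of Acuna et al. We do not use that comparison.

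Lower bounds are known under other assumptions, including bounded weight ratios (Ben-David & Urner, 2012) and transfer exponents (Hanneke & Kpotufe, 2019). An envelope resembles a marginal transfer exponent, but it is centered at an unknown anchor that need not be the best hypothesis. Dong et al. (2025) characterize the optimal learner for a given prior over tasks. Kontorovich & Pinelis (2019) obtain exact lower bounds for supervised agnostic learning. We know of no earlier exact sample complexity for a discrepancy bound.

**Adversarial algorithms.** Our learner uses multiplicative weights (Littlestone & Warmuth, 1994) for one player of a game (Freund & Schapire, 1999), followed by online-to-batch conversion (Cesa-Bianchi et al., 2004). Designing the prediction and the update together around a one-step inequality is an idea found in Cesa-Bianchi et al. (1997) and Lattimore & Szepesvári (2020). The new ingredients are the shortlist rule and Lemma 2.

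**Lower-bound techniques.** Truncating a likelihood ratio is the classical route to strong converses (Wolfowitz, 1957) and to soft covering (Han & Verdú, 1993). The resulting behavior resembles the all-or-nothing transitions of planted models (Reeves et al., 2019). Our contribution is the construction of tasks that respect the discrepancy constraint and match the upper bound.

## 7. Conclusions

We have determined the source and target sample sizes at which $f$-divergence adaptation bounds become attainable for finite classes. The divergence enters only through its envelope, and at small risks the optimal learner must leave the hypothesis class.

The exact results concern the 0–1 loss, admissible $\Delta$, and the worst class of a given size. The learner is tuned to the envelope and maintains $N$ weights. We have not determined the threshold outside the admissible range or the exact constant for VC classes.

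# Supplementary Material

## A. Envelopes and the rate function

**Proof of Lemma 1.** (i) Put $\kappa=\phi^*(1)-\phi^*(0)$. For every $h\in\mathcal H$,
$$\phi^*(0)+\kappa R_T(z,h)\le R_S(z,h)+\mathrm D^\phi_{z,\mathcal H}\le R_S(h)+B,$$
which is (3.2).

Conversely, in an extremal task $R_S(z,h)=R_S(h)$. The quantity $\phi^*(0)+\kappa R_T(z,h)-R_S(h)$ equals $B$ if $R_S(h)>0$, and lies in $[\phi^*(0),B]$ otherwise. Since $\phi^*(0)\ge-\phi(1)=0$, we get $\mathrm D^\phi_{z,\mathcal H}\le B$.

(ii) The set $\{(t,t')\in[0,1]^2:d_\phi(t'\|t)\le D\}$ is compact and convex, and contains the diagonal. Its upper boundary $\Psi$ is concave and upper semicontinuous on $[0,1]$, hence continuous. It attains its maximum at $t=1$, so it is nondecreasing. Condition (3.2) follows from $R_S(z,h)=R_S(h)$. The set contains the graph of $\Psi$ and the segment from $(0,0)$ to $(0,\Psi(0))$, so the family contains all extremal tasks. ∎

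**Lemma 3 (the minimizer).** *For admissible $\Delta$, the minimum in (3.3) is attained, and every minimizer satisfies*
$$s\le\sigma<1,\qquad 0<u<r,\qquad u+\Delta=\Psi(\sigma).$$
*Let $a'=\frac{\sigma-s}{\sigma(1-\sigma)}$ if $s>0$, and $a'=\frac1{1-\sigma}$ if $s=0$. Then*
$$\mu a'(t-\sigma)\ge\nu a\big(\Psi(t)-\Psi(\sigma)\big)\qquad\text{for all }t\in[0,1].\tag{A.1}$$
*Moreover, $J_{\mu,\nu}$ is positive, continuous and strictly increasing on the admissible interval, and tends to $0$ as $\Delta\to0$.*

*Proof.* The point $(s,r-\Delta)$ is feasible and has finite value. The objective is lower semicontinuous on a compact convex set, so a minimizer exists. Raising $\sigma$ or lowering $u$ preserves feasibility, so $\sigma\ge s$ and $u\le r$. Finiteness gives $\sigma<1$ and $u>0$.

Suppose $u=r$. Then $\Psi(\sigma)>r$, so $\sigma>s$. Since $K_\Delta'(r)=0$, the derivative of the objective toward $(s,r-\Delta)$ is $-\mu a'(\sigma-s)<0$, a contradiction. Hence $u<r$ and $J_{\mu,\nu}(\Delta)>0$. As $K_\Delta$ strictly decreases on $(0,r)$, the constraint is active.

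The gradient at the minimizer is $(\mu a',-\nu a)$. By concavity of $\Psi$, an initial piece of the segment toward $(t,\Psi(t)-\Delta)$ is feasible. The derivative in that direction is nonnegative, which is (A.1).

Finally, $x\log(x/y)$ is jointly convex, so the objective and the constraints are jointly convex in $(\Delta,\sigma,u)$. Thus $J_{\mu,\nu}$ is convex, and formula (3.3) gives $J_{\mu,\nu}(0)=0$. The remaining claims follow. ∎

**Facts about the parameters.** Let $\Lambda_t(\omega)=\log(1-\omega+\omega e^t)$, which is concave in $\omega$. Direct calculation gives $\Lambda_\eta(q)=\log\frac{1-q}{1-p}$ and $\partial_\omega\Lambda_\eta(q)=a$. Also $K_\Delta(u)=\beta\,\mathrm{kl}(p\|q)=\beta(\eta p-\Lambda_\eta(q))$. Therefore
$$\Lambda_\eta(\omega)\le c+a\omega\quad\text{on }[0,1],\qquad K_\Delta(u)=\eta r-\beta c-au.\tag{A.2}$$
Taking $\omega=0$ shows that $c\ge0$. Since $q<p<1/2$,
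$$0<\eta=\int_q^p\frac{dt}{t(1-t)}\le a.\tag{A.3}$$
In particular, $b\ge0$.

## B. Proofs

### B.1 The upper bound

**Proof of Lemma 2.** *Step 1.* We show that
$$\Lambda_{\theta\eta}(\omega)\le\theta a\omega+\theta^2c\qquad\text{for all }\theta\in(0,1],\ \omega\in[0,1].\tag{B.1}$$
First let $\omega\le q$, and put $g_\omega(t)=\partial_t\Lambda_t(\omega)=\omega e^t/(1-\omega+\omega e^t)$. On $[0,\eta]$ this logistic curve is at most $p<1/2$, so it is convex there. Hence
$$g_\omega(\theta t)-\omega\le\theta\big(g_\omega(t)-\omega\big)\qquad\text{for }0\le t\le\eta.\tag{B.2}$$
Integrating over $t$, and then using (A.2) and (A.3), gives
$$\Lambda_{\theta\eta}(\omega)-\theta\eta\omega\le\theta^2\big(\Lambda_\eta(\omega)-\eta\omega\big)\le\theta^2c+\theta(a-\eta)\omega.$$
This proves (B.1) on $[0,q]$. By (B.2),
$$\partial_\omega\Lambda_{\theta\eta}(q)=\frac{g_q(\theta\eta)-q}{q(1-q)}\le\theta a,$$
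so concavity in $\omega$ extends (B.1) to $[q,1]$.

*Step 2.* Put $\tau=b/a$, $v^*=\max_yv_y$ and $G=\bar c-c-(\bar c+a\omega)/j$. We show that the right side of the lemma is at most $G+\frac\eta j\mathbf 1[y\notin Y]$. Maximizing over $y'$ bounds that side by
$$\bar c-c-\Gamma\psi^\pi_y+a\max(v_y,\,v^*-\tau).$$
For $y\in Y$ this equals $G$, by (4.1). For $y\notin Y$ it equals $\bar c-c+a(v^*-\tau)$. Summing the votes on the shortlist gives $1-\omega\ge j(v^*-\tau)+\tau$. Thus
$$a(v^*-\tau)\le\frac{a-b-a\omega}{j}=\frac{\eta-\bar c-a\omega}{j},$$
as required.

*Step 3.* It remains to show that $G+\Lambda_{\eta/j}(\omega)\le0$. If $j=k$, then $\omega=0$ and $G=\bar c(1-1/k)-c=0$. If $j\le k-1$, then (B.1) with $\theta=1/j$ gives
$$G+\Lambda_{\eta/j}(\omega)\le\Big(1-\frac1j\Big)\Big(\bar c-c\Big(1+\frac1j\Big)\Big)\le0,$$
because $\bar c=c\,(1+\frac1{k-1})$. ∎

**Proof of Proposition 1.** Write
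$$s_*=R_S(h^*),\qquad \sigma_i=\sum_h\pi_i(h)R_S(h),\qquad R_i=R_T(\psi^{\pi_i},h^*).$$
We construct uniformly bounded variables $X_i\le\log\pi_{i+1}(h^*)-\log\pi_i(h^*)$. Telescoping then gives $\sum_iX_i\le\log N$.

*Source rounds.* Let $w$ be the $\pi_i$-mass of the hypotheses that err on the example, and let $e_*$ indicate an error of $h^*$. The increment of $\log\pi(h^*)$ is $-\zeta e_*-\log(1-w+we^{-\zeta})$. It is convex in $w$, and its tangent at $w=\sigma$ gives the lower bound
$$X_i=\mathrm{kl}(s\|\sigma)+\zeta(s-e_*)+a'(w-\sigma).$$
If $s=0$, then $e_*=0$ almost surely, and we omit the terms containing $\zeta$ here and below. Given the past and the type of the round, $X_i$ has mean
$$\mathrm{kl}(s\|\sigma)+\zeta(s-s_*)+a'(\sigma_i-\sigma).$$

*Target rounds.* Let $X_i$ be the right side of Lemma 2 with $y=h^*(x)$ and $y'=z(x)$. By (3.2) and Jensen's inequality,
$$\mathbb E_x\big[1-v_{z(x)}\big]=\sum_h\pi_i(h)R_T(z,h)\le\Psi(\sigma_i).$$
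So the conditional mean of $X_i$ is at least $\Gamma R_i-c-a\Psi(\sigma_i)-b\Psi(s_*)$. By (A.2) and $\Psi(\sigma)=u+\Delta$,
$$\Gamma(r+\Delta)-c-a\Psi(\sigma)-br=\eta r+\bar c\Delta-c-au=K_\Delta(u).$$
The conditional mean is therefore at least
$$K_\Delta(u)+\Gamma(R_i-r-\Delta)-a\big(\Psi(\sigma_i)-\Psi(\sigma)\big)+b\big(r-\Psi(s_*)\big).$$

*Combining the rounds.* By (A.1), the terms containing $\sigma_i$ have a nonnegative weighted sum. Hence
$$(\mu+\nu)\,\mathbb E[X_i\mid\text{past}]\ge J_{\mu,\nu}(\Delta)+\nu\Gamma(R_i-r-\Delta)+U,$$
where
$$U=\mu\zeta(s-s_*)+\nu b\big(r-\Psi(s_*)\big)\ge0.$$
By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\sum_i\mathbb E[X_i\mid\text{past}]\le\log N+C\sqrt{T\log(1/\delta)}.$$
Since $R_T(\bar\psi,h^*)=\frac1T\sum_iR_i$, the first claim follows.

*The case $\Psi(t)=B+t$.* It suffices to show that $U\ge\nu\Gamma(s-s_*)$. This is trivial if $s=0$. Otherwise $\sigma\in(0,1)$, and (A.1) forces $\mu a'=\nu a$. Also $\sigma=u+\Delta-B<r<1/2$, so
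$$\zeta=\int_s^\sigma\frac{dt}{t(1-t)}\ge a'.$$
With (A.3), this gives $\mu\zeta\ge\nu a\ge\nu\eta$. Thus $U=(\mu\zeta+\nu b)(s-s_*)\ge\nu\Gamma(s-s_*)$. ∎

**Proof of Theorem 2(a) and (c).** Choose $\varepsilon>0$ with $(1-\varepsilon)J_{\mu,\nu}(\Delta)>1$, and run $T=\lfloor(1-\varepsilon)(\mu+\nu)\log N\rfloor$ rounds. If either sample runs out, return an arbitrary classifier. By Hoeffding's inequality, this has probability $N^{-\Omega(1)}$.

Apply Proposition 1 with $\delta=N^{-\varepsilon'}$. For a small enough constant $\varepsilon'>0$ and large $N$, its right side is negative. Part (a) follows from $R_T(\bar\psi)\le R_T(\bar\psi,h^*)+R_T(h^*)$.

For (c), let $h^*$ attain $\lambda^*$. The second claim of the proposition gives $R_T(\bar\psi)\le B+\lambda^*+\Delta\le r+\Delta$. ∎

### B.2 The lower bound

The next lemma shows that a successful learner must narrow the task down to a short list.

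**Lemma 4 (list bound).** *Consider $M$ tasks with a common class on a finite input space. Suppose task $i$ has target labels $f_i$ and target density $\ell_i$ with respect to a distribution $Q_0$. Let $F_i(x)=\ell_i(x)\mathbf e_{f_i(x)}\in\mathbb R^k$, where $\mathbf e_y$ is a standard basis vector. Assume that $F_i=\bar F+\xi_i$, where the $\xi_i$ are orthogonal in $L^2(Q_0;\mathbb R^k)$ and $\|\xi_i\|^2\le V$. Put*
$$\bar R=1-\mathbb E_{Q_0}\max_y\bar F_y.$$
*Suppose the law $\mathbb P_i$ of the data in task $i$ has density $L_i$ with respect to a common law $\mathbb P_0$. Then, for every learner and all $\varepsilon,t>0$,*
$$\frac1M\sum_i\mathbb P_i\big(R_T(\psi)\le\bar R-\varepsilon\big)\le\max_i\mathbb P_i(L_i>t)+\frac{tV}{M\varepsilon^2}.$$

*Proof.* In task $i$, the risk of $\psi$ is $1-\langle\psi,F_i\rangle\ge\bar R-\langle\psi,\xi_i\rangle$. Let $E_i$ be the event that this risk is at most $\bar R-\varepsilon$. On $E_i$ we have $\langle\psi,\xi_i\rangle\ge\varepsilon$. Since $\|\psi\|\le1$, Bessel's inequality shows that at most $V/\varepsilon^2$ of the events $E_i$ occur at once. Now average the inequalities $\mathbb P_i(E_i)\le\mathbb P_i(L_i>t)+t\,\mathbb P_0(E_i)$. ∎

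**Proof of Theorem 2(b).** We show that if $J:=J_{\mu,\nu}(\Delta)<1$, then for each fixed $\varepsilon>0$ the event $R_T(\psi)\le r+\Delta-\varepsilon$ has probability $N^{-\Omega(1)}$ on some task. Since $J_{\mu,\nu}$ is continuous, applying this to a slightly larger admissible $\Delta$ proves (b).

*The class.* Let $M=\lfloor N/2\rfloor$. The input space is the disjoint union of
$$\mathcal X_0=\{0,1\}^M,\qquad \mathcal X_1=\mathcal Y^M,\qquad \mathcal X_2=\{0,1\}^M.$$
For $i\le M$, let $h_i(x)=x_i$ everywhere. Let $z_i(x)=x_i$ on $\mathcal X_1$, and $z_i=0$ elsewhere. The class consists of these $2M$ functions.

*The tasks.* Take $\sigma,u,p,q$ as in Section 4.1, and define reference distributions as follows.

- The source has independent Bernoulli$(\sigma)$ coordinates on $\mathcal X_0$, and label $0$.
- The target $Q_0$ puts mass $1-\beta$ uniformly on $\mathcal X_1$. It puts mass $\beta$ on $\mathcal X_2$, with independent Bernoulli$(q)$ coordinates.

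Task $i$ changes the bias of coordinate $i$ to $s$ on $\mathcal X_0$ and to $p$ on $\mathcal X_2$. Its target labels are given by $h^*=h_i$. For $i'\ne i$, its risks are:

| $h$ | $R_S(h)$ | $R_T(z_i,h)$ |
|---|---|---|
| $z_i$ | $0$ | $0$ |
| $z_{i'}$ | $0$ | $(1-\beta)(1-1/k)=\Delta<\Psi(0)$ |
| $h_i$ | $s$ | $\beta p=r=\Psi(s)$ |
| $h_{i'}$ | $\sigma$ | $\Delta+\beta q=\Psi(\sigma)$ |

The task is thus extremal with anchor $z_i$, and belongs to the family.

*Applying Lemma 4.* Let $\bar F$ equal $(1/k,\dots,1/k)$ on $\mathcal X_1$ and $(1-p,p,0,\dots,0)$ on $\mathcal X_2$. Under $Q_0$, this is the conditional mean of every $F_i$ given the region. Given the region, the $F_i$ are independent. So the $\xi_i$ are orthogonal, and $\|\xi_i\|^2\le\mathbb E_{Q_0}\ell_i^2\le p/q$. Since $p<1/2$, we have $\bar R=\Delta+r$.

Let $\mathbb P_0$ be the law of data drawn from the reference distributions. Under $\mathbb P_i$, the variable $\log L_i$ is a sum of $m+n$ independent bounded terms, with total mean
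$$m\,\mathrm{kl}(s\|\sigma)+nK_\Delta(u)\le J\log N.$$
Take $t=N^{(1+J)/2}$. Hoeffding's inequality gives $\mathbb P_i(L_i>t)=N^{-\Omega(1)}$, and $t/M=N^{-\Omega(1)}$ as well. Lemma 4 finishes the proof. ∎

### B.3 The corollaries

**Proof of Corollary 1.** Take $s=\lambda$ and $\Psi(t)=B+t$. Since $J_{\mu,\nu}\ge\min(\mu,\nu)J_{1,1}$, Lemma 3 shows that the root $\Delta^*$ exists and is unique for large $\min(\mu,\nu)$, and that it tends to $0$. Applying Theorem 2(b) and (c) on either side of $\Delta^*$ gives the limit of the minimax risk.

By Lemma 3, the minimizer has the form $\sigma=\lambda+x$, $u=r-\Delta+x$ with $x\in[0,\Delta]$, and all such points are feasible. Taylor expansion gives, uniformly in $\mu$ and $\nu$,
$$J_{\mu,\nu}(\Delta)=(1+O(\Delta))\min_{0\le x\le\Delta}\Big[\frac{\mu x^2}{2\lambda(1-\lambda)}+\frac{\nu(\Delta-x)^2}{2r(1-r)}\Big]=\frac{(1+O(\Delta))\,\Delta^2}{2\lambda(1-\lambda)/\mu+2r(1-r)/\nu}.$$
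Setting this equal to $1$ proves the formula. ∎

**Proof of Corollary 2.** We always have $J_{\mu,\nu}(\Delta)\le\nu I$. As $\mu\to\infty$, this forces $\sigma\to s$. Hence $u\to r-\Delta$ and $J_{\mu,\nu}(\Delta)\to\nu I$, which gives the first claim.

For the second, run the proof of Theorem 2(b) with $(\sigma,u)=(s,r-\Delta)$ and with $\nu I$ in place of $J$, using the continuity of $I$ in $\Delta$. All $M$ tasks then have the same $P_s$ and $f_s$, so revealing these gives no information. ∎

### B.4 VC classes

**Proof of Theorem 3(a).** We use the theorem of Li et al. (2001) in the form given by Har-Peled & Sharir (2011). For a family of sets of VC dimension $O(d)$, a sample of size $O\big((d\log\frac1r+\log\frac1\delta)/(\varepsilon^2r)\big)$ satisfies, with probability at least $1-\delta/2$,
$$|\hat P(A)-P(A)|\le\varepsilon\max(r,P(A))\qquad\text{for every set }A\text{ of the family}.$$
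Apply it with $\varepsilon=\Delta/(11r)$ to the source error sets and to the target disagreement sets. In particular, $\hat P(A)\le2r$ implies $P(A)\le3r$.

Let $\hat{\mathcal H}=\{h:\hat R_S(h)\le2r\}$, which contains the ideal joint hypothesis $h^*$. Return a minimizer $\hat h$, over $g\in\mathcal H$, of
$$\max_{h\in\hat{\mathcal H}}\big[\hat R_T(g,h)-\hat R_S(h)\big].$$
Every $h\in\hat{\mathcal H}$ has $R_S(h)\le3r$ and $R_T(z,h)\le B+R_S(h)\le4r$. So the objective at $g=z$ is at most $B+7\varepsilon r$. Consequently,
$$\hat R_T(\hat h,h^*)\le B+R_S(h^*)+8\varepsilon r\le2r,$$
and hence $R_T(\hat h,h^*)\le B+R_S(h^*)+11\varepsilon r$. Adding $R_T(h^*)$ completes the proof. ∎

**Proof of Theorem 3(b).** *The class.* Let $Q\ge4$ be the largest power of two not exceeding $1/r$, and put $q=1/Q$. Index the tasks by $i\in\mathbb F_Q^{d-1}$. Since $Q>1/(2r)\ge r^{-1/2}$, their number satisfies $M=Q^{d-1}\ge r^{-d/4}$.

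The input space consists of two copies $\mathcal X_1,\mathcal X_2$ of $\mathbb F_Q^{d-1}\times\mathbb F_Q$ and two more points $x^0,x^1$. Let $h_i(w,y)=\mathbf 1[\langle i,w\rangle=y]$ on both copies, with $h_i(x^0)=0$ and $h_i(x^1)=1$. Let $z_i$ equal $h_i$ on $\mathcal X_1$ and $0$ elsewhere. The class consists of all $h_i$ and $z_i$. Under the uniform law on either copy, the $h_i$ are pairwise independent Bernoulli$(q)$ variables.

Suppose the $h_i$ shatter $l$ points. Requiring the value $1$ on these points one after another gives a strictly decreasing chain of $l+1$ nonempty affine subspaces of $\mathbb F_Q^{d-1}$. So $l\le d-1$.

A set shattered by $\mathcal H$ either lies in $\mathcal X_1$ or contains a point at which every $z_i$ vanishes. In the first case the $h_i$ shatter it. In the second they shatter its remaining points. Thus $\mathcal H$ has VC dimension at most $d$.

*The tasks.* The source has mass $\lambda$ on $x^1$, the rest on $x^0$, and label $0$. The reference target $Q_0$ puts mass $2\Delta Q$ uniformly on $\mathcal X_1$, mass $(r-4\Delta)Q$ uniformly on $\mathcal X_2$, and the rest on $x^0$.

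Task $i$ has $f_t=h_i$. Within $\mathcal X_2$, it rescales the masses of $\{h_i=1\}$ and $\{h_i=0\}$ so that the first has conditional probability
$$p=\frac{qr}{r-4\Delta}\le2q\le\frac12.$$
By pairwise independence, for $i'\ne i$,
$$R_T(z_i,z_{i'})=4\Delta(1-q),\qquad R_T(z_i,h_i)=r,\qquad R_T(z_i,h_{i'})=r-4\Delta q.$$
The corresponding source disagreements are $0$, $\lambda$ and $\lambda$. Hence this is a $(B,\lambda)$-task with anchor $z_i$.

*Applying Lemma 4.* Let $\bar F$ be the conditional mean of $F_i$ given the region ($\mathcal X_1$, $\mathcal X_2$ or $\{x^0\}$). It does not depend on $i$, and pairwise independence gives orthogonality. We have $\bar R=r+2\Delta$ and may take $V=2$. Furthermore,
$$\mathbb E_iL_i=\Big(1+\frac{16\Delta^2}{(r-4\Delta)(1-q)}\Big)^n\le e^{43n\Delta^2/r}\le r^{-d/12}\le M^{1/3}.$$
Take $t=M^{2/3}$ and $\varepsilon=\Delta$. By Markov's inequality and Lemma 4, the average success probability is at most $M^{-1/3}(1+2/\Delta^2)\le3r^{d/12}/\Delta^2$. ∎

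### B.5 Proper learners

**Proof of Theorem 4.** Choose $\rho'\in(\rho,1)$ with $\gamma I_1(\rho')<1$, and put
$$q=\frac r2,\qquad p_\pm=\frac{(1\pm\rho')r}{2},\qquad \alpha=\rho'r,\qquad G=\lceil\log N\rceil,\qquad M=\Big\lfloor\frac N{2G}\Big\rfloor.$$

*The class.* The hypotheses $h_{g,i}$ are indexed by a group $g\le G$ and a number $i\le2M$. On $\mathcal X_1=\{0,1\}^G$, let $h_{g,i}(x)=x_g$. On $\mathcal X_2=\{0,1\}^{G\times2M}$, let $h_{g,i}(x)=x_{g,i}$. The source is a single further point, which every hypothesis classifies correctly.

*The tasks.* The reference target puts mass $\alpha$ uniformly on $\mathcal X_1$. It puts the rest on $\mathcal X_2$, with independent Bernoulli$(q)$ coordinates. For $i\le M<i'$, task $(g,i,i')$ changes the bias of coordinate $(g,i)$ to $p_-$ and that of $(g,i')$ to $p_+$. Its target labels are $f_t=h_{g,i'}$.

The anchor $h_{g,i}$ is within $p_-+p_+=r$ of $f_t$. It is within $\alpha/2+p_-+q=r$ of every other hypothesis. So the task is extremal, and $\lambda^*=0$. For small $r$, every hypothesis outside group $g$ has target risk
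$$\frac\alpha2+(1-\alpha)(q+p_+-2qp_+)=(1+\rho')r-O(r^2)>(1+\rho)r.$$
It therefore suffices to show that the group cannot be guessed.

*The group is hidden.* Fix $g$ and average over $i$ and $i'$. The density of the target sample with respect to the reference law is then $A^-A^+$, where $A^\pm$ is the average of $M$ single-coordinate likelihood ratios $L^\pm$. Under the reference law, given the regions in which the $n$ points fall, these $2M$ ratios are independent and have mean one.

Let $\mathbb P^\pm$ be the law of the sample when just one coordinate is changed to bias $p_\pm$. Split each ratio as $L\mathbf 1[L\le t]+L\mathbf 1[L>t]$. The first part has conditional variance at most $t$, and the second has mean $\mathbb P^\pm(L^\pm>t)$. Hence
$$\mathbb E_0|A^\pm-1|\le\sqrt{t/M}+2\,\mathbb P^\pm(L^\pm>t).\tag{B.3}$$

From the series $(1+x)\log(1+x)-x=\sum_{l\ge2}\frac{(-x)^l}{l(l-1)}$ we obtain
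$$\mathrm{kl}(p_\pm\|q)=\frac r2\big[(1\pm\rho')\log(1\pm\rho')\mp\rho'\big]+O(r^2)\le rI_1(\rho')+O(r^2).$$
For small fixed $r$, the mean of $\log L^\pm$ under $\mathbb P^\pm$ is thus at most $\theta\log N$ for some $\theta<1$. Take $t=N^{(1+\theta)/2}$. By Hoeffding's inequality, the right side of (B.3) tends to zero. Conditional independence then gives
$$\mathbb E_0|A^-A^+-1|\le\mathbb E_0|A^+-1|+\mathbb E_0|A^--1|=o(1).$$

For every $g$, the averaged law of the data is therefore within $o(1)$ of the same reference law in total variation. On a uniformly random task, the learner's output lies in the correct group with probability at most $1/G+o(1)=o(1)$. The same bound holds for at least one task. ∎
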